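# Eligibility Traces Can Make Optimistic Exploration Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for every step, starts with all estimates at zero and acts greedily needs no other mechanism for exploration. With one-step updates, it reaches the goal of a deterministic task in polynomial time. In practice this scheme is combined with eligibility traces, which are meant to speed it up. In this paper we ask how long the first episode then lasts. The forward view of true online TD(λ) makes the question tractable, because it describes the estimates exactly in the middle of an episode. We prove that the polynomial guarantee fails for *every* λ ∈ (0,1) and *every* constant step-size α ∈ (0,1). There are deterministic tasks of polynomial size in which tabular true online Sarsa(λ) needs exponentially many steps to reach the goal once. The same holds for accumulating and replacing traces. In the other direction, for λ < 1 the true online algorithm always finishes the episode, and each state with a choice inflates the range of its estimates by a factor of at most 1/(1−λ).

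## 1. Why the First Episode Matters

Online updating matters most before the goal has ever been seen. In the textbook treatment of mountain car (Sutton & Barto, 1998), every step is penalized, the estimates start at zero, and actions are greedy. The agent escapes the valley because updates made during the episode turn it away from what it has already tried. For one-step Q-learning, Koenig and Simmons (1993; 1996) proved that this behavior finds the goal of every deterministic task in polynomial time.

The agents used on such tasks usually have eligibility traces. The classical forward view cannot describe their first episode, because it assumes that the estimates stay fixed until the episode ends. Van Seijen and Sutton (2014) removed this obstacle. At every step, their algorithm computes exactly what a sequence of updates toward truncated λ-returns would compute.

We use this equivalence to show that traces can destroy the polynomial guarantee. The failure needs no function approximation, noisy transitions, off-policy data or large step-size. Its cause is that a λ-return blames an action for what the agent does next. A step toward the goal looks bad if the agent then tries an action that leads back to the start. We build a stage that multiplies this error by a constant, and show that n such stages can be chained and reused exponentially often.

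## 2. Problem Setting and Notation

This section defines the tasks, the algorithm and its forward view, and then reviews earlier results. We work with costs (negated rewards), so greedy means minimizing. We write $x=y\pm\omega$ for $|x-y|\le\omega$.

### 2.1. Goal Tasks

A task is finite, deterministic and undiscounted, and its terminal goal is reachable from every state. Each action $a$ belongs to one state, has cost $c(a)\ge1$, and leads to the state $a^+$. There are $m$ actions in total, and $b$ *choice states*, which have more than one action. Let $v_*(s)$ be the cheapest cost from $s$ to the goal, and let $\Delta=\max_a[c(a)+v_*(a^+)]$. The length of the first episode is $T$.

### 2.2. True Online Sarsa(λ)

The algorithm starts from $Q_{-1}=Q_0=0$ and $\boldsymbol e_{-1}=\mathbf 0$. In state $S_t$ it selects an action $A_t$ that minimizes $Q_{t-1}$, breaking ties uniformly at random. Let $V_t=Q_{t-1}(A_t)$, with $V_T=0$, and let $\boldsymbol\phi_t$ be the indicator vector of $A_t$. For $\alpha\in(0,1]$, the updates are

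$$\boldsymbol e_t=\lambda\boldsymbol e_{t-1}+\alpha[1-\lambda e_{t-1}(A_t)]\boldsymbol\phi_t,$$
$$Q_{t+1}=Q_t+[c(A_t)+V_{t+1}-V_t]\boldsymbol e_t+\alpha[V_t-Q_t(A_t)]\boldsymbol\phi_t .$$

### 2.3. The Online Forward View

The λ-returns truncated at time $t$ satisfy

$$G_t^t=V_t,\qquad G_k^t=c(A_k)+(1-\lambda)V_{k+1}+\lambda G_{k+1}^t. \tag{1}$$

Let $Q_{t,0}=0$ and $Q_{t,k+1}=Q_{t,k}+\alpha[G_k^t-Q_{t,k}(A_k)]\boldsymbol\phi_k$. Theorem 1 of van Seijen and Sutton (2014) states that $Q_t=Q_{t,t}$ for all $t$. This identity is algebraic, and holds for any numbers $V_t$ (see also van Hasselt & Sutton, 2015).

### 2.4. Other Results on Optimistic Exploration

The bounds of Koenig and Simmons build on real-time search (Korf, 1990). They rest on two facts: estimates never exceed the true costs, and their sum grows with time. Section 3 adapts this argument. Exponential lower bounds are known for Q-learning without optimism (Whitehead, 1991) and for node counting, which does not bootstrap (Koenig & Szymanski, 1999).

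Uncorrected λ-returns are known to be biased toward the behavior policy. Harutyunyan et al. (2016) and Kozuno et al. (2021) analyze the resulting fixed points, but not the time to find a goal. The inequality in our Lemma 1 is the Bellman inequality of the action-robust problem of Tessler, Efroni and Mannor (2019). We know of no earlier superpolynomial lower bound for optimistic exploration that is caused by traces.

## 3. What Remains of Optimism

With traces, estimates can exceed the true costs. They remain optimistic about a harder problem, in which an adversary picks the action with probability λ.

**Lemma 1** *Suppose that $q\ge0$ satisfies*

$$q(a)\ge c(a)+(1-\lambda)\min_{a'}q(a')+\lambda\max_{a'}q(a')$$

*for all $a$, where $a'$ ranges over the actions of $a^+$ and both extrema are 0 at the goal. Then $0\le G_k^t\le q(A_k)$ and $0\le Q_{t,k}\le q$.*

**Proof** We use induction on $t$. By the greedy choice, $V_k$ lies between 0 and the minimum of $q$ at $S_k$ for all $k\le t$. Backward induction on $k$ in (1) then bounds $G_k^t$. Finally, $Q_{t,k}(a)$ is a convex combination of 0 and returns of $a$. ∎

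**Theorem 1** *Let $\lambda<1$ and $M=\Delta(1-\lambda)^{-b}$. All estimates and returns lie in $[0,M]$, and $T$ is finite.*

**Proof** Fix an optimal policy, and let $b(s)$ count the choice states on its path from $s$. Define

$$v(s)=v_*(s)+M[1-(1-\lambda)^{b(s)}],\qquad q(a)=c(a)+v(a^+)\le M.$$

At a state with one action, $q=v(s)$. At a choice state,

$$(1-\lambda)\min q+\lambda\max q\le(1-\lambda)\big(v_*(s)+M[1-(1-\lambda)^{b(s)-1}]\big)+\lambda M\le v(s).$$

Hence Lemma 1 applies.

Suppose the episode never ends, and let $V=\liminf V_k$. For all large $k$ and all $t>k$, equation (1) gives $G_k^t\ge V+\frac12$. Every action used infinitely often therefore has $\liminf Q_t(a)\ge V+\frac12$. This contradicts the definition of $V$. ∎

Once the episode has ended, we can use the *final returns* $G_k=G_k^T$ and the estimates $\bar Q_k=Q_{T,k}$ built from them.

**Lemma 2** *Suppose every cycle has more than $\ell\ge1$ actions, and let $\eta=\alpha M\lambda^\ell/(1-\lambda)$. Then $Q_{k-1}(a)=\bar Q_k(a)\pm\eta$ for every action $a$ of $S_k$.*

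**Proof** Earlier uses of $a$ occurred at times $j\le k-\ell-1$, and each has weight at most α. By (1), $|G_j-G_j^{k-1}|\le\lambda^{k-1-j}M$. Summing over $j$ gives the claim. ∎

**Theorem 2** *If in addition $\alpha M\lambda^\ell\le\frac12$, then $T\le2(1+m/\alpha)M$.*

**Proof** Summing (1) gives $(1-\lambda)\sum_k(G_k-V_k)=\sum_kc(A_k)-\lambda G_0\ge T-M$. By Lemma 2,

$$mM\ge\sum_aQ_T(a)=\alpha\sum_k[G_k-\bar Q_k(A_k)]\ge\frac{\alpha}{1-\lambda}\Big(\frac T2-M\Big).\qquad ∎$$

For $\lambda=0$ this is the familiar bound $O(m\Delta/\alpha)$. For $\lambda>0$ it is exponential in $b$, and we show next that this is unavoidable.

## 4. Exponentially Long Episodes

We first describe the task, then analyze its components, and finally chain them. Throughout, $\alpha,\lambda\in(0,1)$ are fixed and $n$ is large. Implicit constants depend only on α and λ.

### 4.1. The Task

Let $\Gamma$ be geometric, with $\Pr(\Gamma=i)=\alpha(1-\alpha)^{i-1}$ for $i\ge1$. Let $Y$ equal 0 with probability λ and be distributed as $\Gamma$ otherwise. Expectations below are over independent copies of these auxiliary variables only. Define

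$$\rho=\min\{1-\alpha,\ \alpha(1-\lambda)/\lambda\},\qquad p=\lceil2/(\lambda\rho)\rceil,$$
$$\kappa=\alpha\lambda^p,\qquad\mu=\lambda\kappa/2,\qquad z=1+\mu/4.$$

Note that $\Pr(Y=i+1)\ge\rho\Pr(Y=i)$ for all $i$.

The task has three kinds of component. A *corridor* is a chain of states with one action each. A *bank* is a set of actions with the same origin and the same successor. A *return line of width $B$* is a chain of $p+1$ banks, of sizes $(p+1)B,pB,\dots,B$, through states of its own. They are assembled as follows.

- The start state is the *hub*. Its actions are *wait*, of cost 1, and $g_1$, of cost 2.
- The wait action and all return lines lead to the first state of the *main corridor*. This corridor has length $\ell$ and leads to the hub.
- For $j=1,\dots,n$, action $g_j$ leads through a corridor of length $r$ to a state $u_j$.
- State $u_j$ has a return line of width $R$ and an action $f_j$ to a state $w_j$.
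- State $w_j$ has a return line of width 1 and the action $g_{j+1}$. Action $g_{n+1}$ leads to the goal.

Actions outside the hub cost $\sigma=\ell^{-2}$. Multiplying all costs by $\ell^2$ makes them positive integers and leaves the behavior unchanged.

Here $b=O(n)$ and $\Delta\le4$. By Theorem 1, we may take $M=5(1-\lambda)^{-b}=e^{O(n)}$ as a bound on all estimates and returns. We choose the parameters in the following order.

| Parameter | Size | Requirement |
|---|---|---|
| $\delta$ | constant | small in terms of α and λ |
| $r$ | $\Theta(n)$ | Lemma 4 applies with accuracy δ |
| $L$ | $\Theta(n)$ | $M\Pr(\Gamma+Y_1+\dots+Y_r>L)\le\delta$ |
| $R$ | $\Theta(n^2)$ | a large multiple of $nL$ |
| $J$ | $\Theta(n^4)$ | a large multiple of $n^2R$ |
| $\varepsilon$ | $\Theta(n^{-4})$ | $\varepsilon=\delta/(64J)$ |
| $\ell$ | $\Theta(n^9)$ | Lemma 4 applies with accuracy ε |

The size of $L$ follows from a Chernoff bound. Every cycle contains the main corridor, so $\eta=e^{-\Omega(\ell)}$. Also $m=O(\ell)$, so $\xi:=m(\sigma+\eta)=O(1/\ell)\le\varepsilon/12$. Constants in $O(\delta)$ never depend on δ.

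The idea is as follows. Suppose the main corridor has value about $\tau$, and the actions of $u_j$ have estimates about $x<\tau$. Repeated returns from $u_j$ raise the estimate of $g_j$ above $x$ by a fixed fraction of $\tau-x$. The agent retries $g_j$ only when $\tau$ is well above that estimate, so the gap $\tau-x$ is larger at each successive stage.

Two effects work against this. First, trips to deeper stages pull the estimate of $g_j$ down again. The state $w_j$ counters this by forcing the returns from $u_j$ into long uninterrupted runs. Second, low values flow back through the hub. The main corridor delays them, and waiting absorbs them.

### 4.2. Corridors and Return Lines

From now on, *estimate* means $\bar Q$. The *arrival value* at time $k$ is $Z_k=(1-\lambda)V_k+\lambda G_k$. We use three facts:

- The estimate of $A_k$ moves a fraction α of the way to its *target* $G_k=c(A_k)+Z_{k+1}$.
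- We have $V_k=\bar Q_k(A_k)\pm\eta$, and the estimate of $A_k$ is within $2\eta$ of the smallest at $S_k$.
- Untried actions are selected before tried ones, since only untried actions have $Q=0$.

Sequences indexed by uses or traversals are taken to be 0 at indices $\le0$.

**Lemma 3** *Consider a corridor of length $r'$. Let $I_i$ be the arrival value at the state that follows it on its $i$-th traversal, and let $S=Y_1+\dots+Y_{r'}$. The arrival value at its first state is $\mathbb E I_{i-S}\pm\xi$. If a single action $g$ leads into the corridor, the estimate of $g$ before its $i$-th use is $c(g)\Pr(\Gamma<i)+\mathbb EI_{i-\Gamma-S}\pm\xi$.*

**Proof** An action with successive targets $I_1,I_2,\dots$ has estimate $\mathbb EI_{i-\Gamma}$ before its $i$-th use. A corridor of length 1 therefore has arrival value $\lambda I_i+(1-\lambda)\mathbb EI_{i-\Gamma}=\mathbb EI_{i-Y}$, up to $\sigma+\eta$. Iterating gives both claims. ∎

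The output of a long corridor changes slowly, relative to its distance from an upper bound on the past inputs.

**Lemma 4** *There is a constant $C$ with the following property. Let $\theta\in(0,1)$ and $r'\ge C\theta^{-2}\log(M/\theta)$. Let $S$ be $Y_1+\dots+Y_{r'}$, with or without an added $\Gamma$. Suppose $|I_i|\le M$ and $y_i=\mathbb EI_{i-S}\pm\theta/6$ for all $i$. If $I_j\le U$ for all $j<i$, then*

$$|y_{i+1}-y_i|\le\theta(U+1-y_i).$$

**Proof** We use the Bernoulli-part decomposition (McDonald, 1979). Each $Y$ is a mixture that equals a fair bit with a fixed positive probability. Conditionally, $S$ is thus a shifted Binomial$(\nu,\frac12)$ variable, where $\nu=\Omega(r')$ except with probability $e^{-\Omega(r')}$.

The ratio $(\nu-h)/(h+1)$ of consecutive binomial probabilities is $1\pm\theta$ for $|h-\nu/2|\le\theta\nu/8$. Hoeffding's inequality bounds the remaining mass. By convexity, $\pi(d)=\Pr(S=d)$ satisfies

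$$\chi:=\sum_{d\in\mathbb Z}\big(|\pi(d+1)-\pi(d)|-\theta\pi(d)\big)^+\le O(1)\,e^{-\Omega(\theta^2r')}.$$

We may assume $0\le U\le M$. For $\bar y_i=\mathbb EI_{i-S}$,

$$|\bar y_{i+1}-\bar y_i|=\Big|\sum_d[\pi(d+1)-\pi(d)](I_{i-d}-U)\Big|\le\theta(U-\bar y_i)+4M\pi(0)+2M\chi .$$

Since $\pi(0)\le\lambda^{r'}$, the last two terms total at most $\theta/2$ for large $C$. Replacing $\bar y$ by $y$ costs at most another $\theta/2$. ∎

When its targets increase, a bank behaves like a first-in, first-out queue.

**Lemma 5** *Suppose the $k$-th use of a bank of size $P$ has target $I_k\pm\omega$, where $I_k$ is nondecreasing. Let $x_k=\mathbb EI_{k-P\Gamma}$. After $k-1$ uses, the smallest estimate in the bank is $x_k\pm(\omega+4\eta/\alpha)$, and so is the estimate of the action used next.*

**Proof** The sequence $x_k$ is nondecreasing, vanishes for $k\le P$, and satisfies $x_{k+P}=(1-\alpha)x_k+\alpha I_k$. Label the initial estimates $1,\dots,P$, and give label $k+P$ to the estimate produced by use $k$. We show by induction that label $i$ has value $x_i\pm\omega'$, where $\omega'=\omega+2\eta/\alpha$.

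After $k-1$ uses, some label $\le k$ is still present, so the minimum is at most $x_k+\omega'$. Labels $\ge k$ have value at least $x_k-\omega'$. If a label $i<k$ is still present, then some label $\ge k$ was selected in preference to it, so its value is at least $x_k-\omega'-2\eta$.

The minimum and the selected estimate are therefore $x_k\pm(\omega'+2\eta)$. The new label has error at most $(1-\alpha)(\omega'+2\eta)+\alpha\omega\le\omega'$. ∎

**Lemma 6** *Consider a return line of width $B$, and let $K=(p+1)B$. Suppose its $k$-th use ends with arrival value $t_k\pm\delta$ at the main corridor, where $t_k$ is nondecreasing. Define the nondecreasing sequence*

$$x_k=\mathbb E\,t_{k-S},\qquad S=K\Gamma+B(Y_1+2Y_2+\dots+pY_p).$$

*After $k-1$ uses, the smallest estimate in the first bank is $x_k\pm O(\delta)$. On use $k$, the arrival value at the origin of the line is $x_k+\frac\lambda\alpha(x_{k+K}-x_k)\pm O(\delta)$. Moreover,*

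$$\kappa(t_k-x_k)\le x_{k+K}-x_k\le t_k-x_k, \tag{2}$$
$$2(x_{k+B}-x_k)\le\lambda(x_{k+K}-x_k), \tag{3}$$
$$x_k+\lambda(x_{k+K}-x_k)\ge x_{k+B}+\mu(t_k-x_k). \tag{4}$$

**Proof** By Lemma 5, a bank of size $P$ turns nondecreasing targets $I_k$ into nondecreasing arrival values $\mathbb EI_{k-PY}$, and adds $O(\eta)$ to the error. Applying this from the last bank to the first gives the first two claims.

For (2), write $\iota_d=t_{k-d}-t_{k-d-1}\ge0$. Since $S\ge K$,

$$t_k-x_k=\sum_{d\ge0}\Pr(S>d)\,\iota_d,\qquad x_{k+K}-x_k=\sum_{d\ge0}\Pr(d<S\le d+K)\,\iota_d.$$

Generate $S$ one increment at a time: first $\Gamma$ increments of size $K$, then $Y_i$ increments of size $iB$ for each $i$. When the running sum first exceeds $d$, it is at most $d+K$. By memorylessness, no further increment follows with probability at least $\alpha\lambda^p=\kappa$. This proves (2).

For (3), raising $Y_i$ by one shows that $\Pr(S=d+iB)\ge\rho\Pr(S=d)$. Hence $x_{k+(i+1)B}-x_{k+iB}\ge\rho(x_{k+B}-x_k)$ for $i=1,\dots,p$. Sum these inequalities and use $p\rho\ge2/\lambda$.

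For (4), bound one half of $\lambda(x_{k+K}-x_k)$ using (3) and the other half using (2). ∎

### 4.3. The Lower Bound

A new *lap* starts at each visit to the hub. It is a *wait lap* or a *go lap*, according to the action taken there. Let $N$ be the number of laps. For $i<N$, let $H_i$ be the arrival value at the first state of the main corridor in lap $i$. The *clock* is

$$\tau_i=\max\{0,H_1,\dots,H_i\},\qquad\tau_N=\tau_{N-1}.$$

We write $\tau$ for the clock of the current lap. Without the main corridor the task is acyclic. Backward induction through it shows that arrival values in the stages are at most $\tau+\xi$, and those at the hub are at most $\tau+2+\xi$.

Go lap $i$ is *clean* if $i=N$ or $H_i\ge\tau_i-\delta$. Let $\mathcal E$ be the event that no $f_j$ is taken during the first $2L+1$ visits to $u_j$. The actions of $u_j$ are first tried in uniformly random order, so

$$\Pr(\mathcal E)\ge1-n(2L+1)/R\ge\tfrac12.$$

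The rest of the argument is deterministic.

**Lemma 7** *Suppose $\mathcal E$ holds and all go laps in some initial segment of laps are clean. Let $D_j=z^{j-1}/2$. Within that segment:*

*(i) whenever $g_j$ is taken, $\bar Q(g_j)-c(g_j)\le\tau-D_j$;*

*(ii) any stretch of laps over which the clock rises by at most 1 contains $O(n^2R)$ go laps.*

**Proof** The estimate of wait is at most $\tau+1$, which gives (i) for $j=1$. Assume (i) for some $j\le n$. We drop the index $j$ and write $g'=g_{j+1}$.

Lemma 6 applies to the lines of $u$ and $w$, with $t_k$ equal to the clock at the $k$-th use. We call such a use a *return* from that state. Let $x^u$ and $x^w$ be the current terms of the two sequences, meaning $x_k$ after $k-1$ returns. We prove:

$$\tau-x^u\ge(1+\mu/2)D\quad\text{at each visit to $u$ after the first }2L+1, \tag{5}$$
$$x^u\ge x^w+\mu D/4\quad\text{at each use of $f$ after the first return from }w. \tag{6}$$

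Before the first return from $w$ we have $x^w=0\le x^u$. Given $\mathcal E$, the two claims therefore imply that $\tau-x^w\ge(1+\mu/2)D$ at every visit to $w$.

Let $y_i$ be the estimate of $g'$ before its $i$-th use, and let $Z$ be the arrival value at $w$ on that use. Then $Z=y_i+\frac\lambda\alpha(y_{i+1}-y_i)\pm\eta$. Lemmas 3 and 4 give, for the clock $\tau$ of that lap or any later one,

$$|y_{i+1}-y_i|\le\delta(\tau+2-y_i),\qquad|Z-y_i|\le\tfrac{2\delta}{\alpha}(\tau+2-y_i). \tag{7}$$

For $j=n$ we will not need (7), because the first use of $g'$ ends the episode.

*Step 1: as long as (5) holds, so does (6).* Let $x_k$ be the sequence of $w$. We show by induction that, just after the $k$-th return from $w$,

$$\bar Q(f)\ge x_{k+1}+\mu D/2. \tag{8}$$

This gives (6) up to and including the visit of the next return. Indeed, the next use of $f$ requires $x^u\ge\bar Q(f)-O(\delta)$, and $x^u$ never decreases.

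At the $k$-th return, let $\beta=\tau-x_k\ge D$ and $U=\tau+2$. Just after the previous return, or at the start if $k=1$, we had $\bar Q(f)\ge x_k$. All visits to $w$ since then have used $g'$. The estimate of $g'$ is now at least $x_k-O(\delta)$, because a return is selected. By (7), the $h$-th most recent of those visits gave $f$ a target of at least

$$U-(1+O(\delta))(1-\delta)^{-h}(U-x_k).$$

This target has weight $\Pr(\Gamma=h)$ in $\bar Q(f)$. Now $\mathbb E(1-\delta)^{-\Gamma}=\alpha/(\alpha-\delta)$ and $U-x_k\le5\beta$. Hence $\bar Q(f)\ge x_k-O(\delta)\beta$ before the current update. After it, Lemma 6 with $B=1$ gives

$$\bar Q(f)\ge x_k+\lambda(x_{k+K}-x_k)-O(\delta)\beta\ge x_{k+1}+(\mu-O(\delta))\beta .$$

This proves (8).

*Step 2: counting returns.* Take a period over which the clock rises by at most $4D$, ending at $\tau'$. For either line, consider the returns in this period that have $t_k-x_k\ge D$. They satisfy $\tau'-x_k\le5(t_k-x_k)$, so (2) gives

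$$\tau'-x_{k+K}\le(1-\kappa/5)(\tau'-x_k).$$

Since $\frac12\le\tau'-x_k\le M$, there are $O(nK)$ such returns. This is $O(n)$ for $w$ and $O(nR)$ for $u$.

*Step 3: (5) never fails.* Now let $x_k$ be the sequence of $u$. Suppose (5) first fails at a visit with clock $\tau'$, after $k-1$ returns from $u$. Let $k_0=\max\{1,k-R\}$. By (2) and (3), $x_k-x_{k_0}\le(\tau'-x_{k_0})/2$, and so

$$\tau'-x_{k_0}\le2(\tau'-x_k)\le4D.$$

In the window from return $k_0$ to the failure, both $\tau$ and $x^u$ therefore lie in $[\tau'-4D,\tau']$.

We claim that the window contains $2L+1$ consecutive visits to $u$ that are all returns. For $k_0=1$ this follows from $\mathcal E$. Otherwise the window contains $R$ returns from $u$, and we count the runs they form.

Consider a lap in the window that takes both $f$ and $g'$, after the first return from $w$. By (6), the estimate of $g'$ is at most $x^u-\mu D/4+O(\delta)$. By (7), the target of $f$ is at most $x^u-\mu D/4+O(\delta)D$. The old estimate of $f$ is at most $x^u+O(\delta)$, so the new one is at most

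$$x^u-\alpha\mu D/4+O(\delta)D.$$

For small δ, the next visit to $u$ therefore takes $f$ again.

A new run can thus begin only after a return from $w$, or after a use of $g'$ that precedes all returns from $w$. The former happens $O(n)$ times in the window, by Steps 1 and 2. The latter happens at most once, because untried actions come first. So there are $O(n)$ runs, and the choice of $R$ proves the claim.

Each return $i$ in the long run has $i<k\le i+R$. By Lemma 6, its arrival value at $u$ is at least

$$x_{i+R}+\mu(t_i-x_i)-O(\delta)\ \ge\ x_k+\mu(t_i-x_k)^+-O(\delta). \tag{9}$$

After the first $L$ visits of the run, Lemma 3 and the choice of $L$ give $\bar Q(g)-c(g)\ge x_k-O(\delta)$. The next visit requires a use of $g$, so by (i) its clock is at least $x_k+D-O(\delta)$. For the next $L$ visits, (9) is then at least $x_k+\mu D-O(\delta)$. Repeating the argument, the last visit of the run has clock at least $x_k+(1+\mu)D-O(\delta)$. This contradicts $\tau'<x_k+(1+\mu/2)D$.

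*Step 4: the next stage.* Whenever $g'$ is taken,

$$\bar Q(g')\le x^w+O(\delta)\le\tau-(1+\mu/2)D+O(\delta)\le\tau-zD.$$

This is (i) for $j+1$. For (ii), every go lap except the last contains a return from some $u_j$ or $w_j$. Step 2 counts all of these apart from the first $2L+1$ at each $u_j$. The total is $O(n^2R)$. ∎

It remains to remove the assumption of clean laps.

**Lemma 8** *If $\mathcal E$ holds and $N<z^n$, then every go lap is clean, and the clock rises by at most $4\varepsilon$ per lap.*

**Proof** Let $\zeta_i=\tau_i+4-H_i\ge4$. The inputs of the main corridor before traversal $i$ are arrival values at the hub in laps up to $i$, so they are at most $\tau_i+3$. Lemmas 3 and 4 give $|H_{i+1}-H_i|\le\varepsilon\zeta_i$. Hence

$$\tau_{i+1}\le\tau_i+4\varepsilon,\qquad\zeta_{i+1}\le(1+\varepsilon)\zeta_i. \tag{10}$$

Note that $(1+\varepsilon)^{2J}\le1+\delta/16$.

Let $W$ be the estimate of wait. In each lap, the hub action that is not selected keeps its estimate, which is within $2\eta$ of the larger of the two. The larger estimate therefore falls by at most $2\eta$ per lap. So at any go lap, $W$ is at least every earlier value of $W$, minus $2N\eta$. Here $N\eta=o(1)$.

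Suppose $i$ is the first go lap that is not clean, so that $\zeta_i>4+\delta$. By (10), Lemma 7(ii) and the choice of $J$, any $J$ consecutive laps before $i$ include at least $J/2$ wait laps.

Let $i_0\ge0$ be the last index before $i$ with $\zeta_{i_0}=4$. The clock has a constant value $\tau$ from $i_0$ to $i$. By (10), $\zeta\le4+\delta/4$ for the $2J$ laps after $i_0$, so $i>i_0+2J$. The first $J$ of these laps give wait at least $J/2$ targets, and all its targets in these laps are at least $1+\tau-\delta/4$. Afterwards $W\ge1+\tau-\delta/3$.

Let $i_1$ be the last wait lap before $i$. Then $i_1\ge i-J>i_0+J$, and a go lap follows it. Its update therefore satisfies both $W_{\rm new}\ge W_{\rm old}-o(1)$ and $W_{\rm new}\ge1+\tau-\delta/3-o(1)$. Consequently

$$1+H_{i_1}=W_{\rm new}+\tfrac{1-\alpha}{\alpha}(W_{\rm new}-W_{\rm old})\ge1+\tau-\delta/2.$$

By (10), $\zeta_i\le(4+\delta/2)(1+\delta/16)\le4+\delta$, a contradiction. ∎

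The main theorem now follows.

**Theorem 3** *For all $\alpha,\lambda\in(0,1)$ there is a $z>1$ with the following property. For every large $n$, there is a deterministic task with $O(n)$ choice states, $O(n^9)$ actions and integer costs between 1 and $O(n^{18})$, in which true online Sarsa(λ) has*

$$\Pr(T\ge z^n)\ge\tfrac12 .$$

*On the same task $T\le e^{O(n)}$ always holds, and Sarsa(0) with the same step-size always finishes in $n^{O(1)}$ steps.*

**Proof** Suppose $\mathcal E$ holds and $T<z^n$. Then $N<z^n$, so by Lemma 8, Lemma 7 applies to the whole episode. The final action $g_{n+1}$ has estimate 0 when it is taken. Hence

$$z^n/2=D_{n+1}\le\tau_N+\sigma\le4\varepsilon N+\sigma<z^n/2,$$

a contradiction. Both upper bounds follow from Theorem 2. ∎

## 5. Conventional Traces

The lower bound transfers to conventional Sarsa(λ). Its update is

$$Q'_{t+1}=Q'_t+[c(A_t)+V_{t+1}-Q'_t(A_t)]\boldsymbol e'_t,$$

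where $A_t$ is greedy for $Q'_{t-1}$ and $V_t=Q'_{t-1}(A_t)$. With greedy actions, this is also Watkins's Q(λ).

**Corollary 1** *The lower bound of Theorem 3 holds, on the same tasks, for accumulating and for replacing traces.*

**Proof** Suppose $\mathcal E$ holds and $T<z^n$. Let $Q_t$ be the result of feeding these $A_t$ and $V_t$ to the updates of Section 2.2, so that $Q_t$ obeys the forward view.

Consider the steps during which all estimates are at most $M$ in absolute value. For an action last used at time $k$, both traces equal $\alpha\lambda^{t-k}\pm O(\lambda^\ell)$. Also $Q'_t(A_t)=V_t\pm O(M\lambda^\ell)$. One step therefore multiplies component $A_t$ of $Q'-Q$ by $1-\alpha$, and adds $O(M\lambda^\ell)$ to each component. Hence $\|Q'_t-Q_t\|_\infty\le\omega$, where $\omega=O(z^nM\lambda^\ell)$.

The induction of Lemma 1 now gives $-t\omega\le Q_t\le q+t\omega$, and likewise for the returns. Since $q\le M-1$ and $z^n\omega=o(1)$, the bound $M$ is never exceeded.

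Untried actions have $Q'=0$. Tried actions have $Q'\ge\alpha\sigma-O(z^n\omega)>0$ when they are next compared. The three facts at the start of Section 4.2 thus hold with some $\eta=e^{-\Omega(\ell)}$. The lower bound uses only these facts and the bound $M$ on absolute values, so we reach the same contradiction. ∎

## 6. Conclusion

We used the online forward view to study the first episode of a greedy, optimistic agent. For every λ and α strictly between 0 and 1, eligibility traces can turn a polynomial search for the goal into an exponential one. For true online Sarsa(λ) on tasks with sufficiently long cycles, the upper and lower bounds are both exponential in the number of choice states.

The result concerns the worst case. Our base $z$ is close to 1, and we make no claim about typical benchmarks. The construction needs α < 1, unequal costs, irreversible actions and no discounting. We do not know which of these conditions can be removed, or whether Theorem 2 holds without its condition on cycles and step-size.
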